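# A Short Proof of Soundness and Relative Completeness for Actionable Strategy Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baier, Cauquil, Chau, Klüppelholz and Schmuck introduced Actionable Strategy Certificates (ASCerts) to represent sets of quantitatively winning strategies in finite turn-based stochastic parity games. They showed that ASCerts are sound, and relatively complete for globally optimal strategies. We derive both results from two elementary lemmas. The main simplification is that the optimal certificate has no slack: it forbids some actions, but does not constrain the probabilities of the others. A round-robin strategy therefore follows an optimal ASCert whenever the template is conflict-free, as the templates of the original synthesis procedure are. This removes the Borel–Cantelli, end-component and perturbation arguments from the proof. We also show directly that optimal ASCerts exist, without assuming that the game has an optimal strategy.

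**Keywords:** Stochastic games, Parity objectives, Certificates, Strategy templates

## 1 Introduction

*Stochastic parity games* model a controller that must meet a temporal requirement in the presence of both an adversary and chance. Solving such a game usually produces one strategy. A controller that has to adapt at runtime is better served by local rules that describe many good strategies at once.

The *Actionable Strategy Certificates* (ASCerts) of Baier et al. [3] are rules of this kind. A numerical *certificate* bounds the risk of leaving a region of the game, and a *strategy template* ensures that almost every play that stays in the region is won. The main result of [3] has two parts. *Soundness* [3, Thm. 2] says that every strategy following an ASCert wins with the certified probability. *Relative completeness* [3, Thm. 3] concerns the ASCert built from the values of the game. It says that all its followers are globally optimal, that every memoryless globally optimal strategy follows its certificate, and that a follower exists.

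The last assertion accounts for most of the original proof. A certificate constrains the probabilities of actions, a template constrains how often they occur, and the two must be reconciled. In [3] this takes an end-component lemma, a modification of the template, a perturbation of action distributions, and an extraction theorem proved by the conditional Borel–Cantelli lemma. We observe that for the optimal certificate there is nothing to reconcile: *every* strategy of the subgame on which the template is computed already follows the certificate.

**Contribution.** For finite turn-based games, with arbitrary randomized and history-dependent strategies, we give the following proofs.

- Soundness, from every initial state, by the monotonicity of a finite sum (Lemma 1 and Theorem 1).
- Relative completeness, by the absence of slack (Lemma 2 and Theorem 2). The follower is pure and satisfies the template on every play. Its existence is proved for all conflict-free templates. These include the templates for which it is proved in [3], and for arbitrary templates it is false (Remark 1).
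- Two supplements that neither theorem depends on. Optimal ASCerts always exist (Proposition 1), and the extraction theorem of [3], for templates on Player 1 actions, also follows from Lemma 1 (Proposition 2).

Both theorems are proved in full in the main text. The supplements are proved in the appendix.

**Related work.** We know of no proof of the two theorems other than that of [3]. Our tools are classical, and the contribution is the shorter route through them.

The splitting of an objective into a *stochastic invariant* and an almost-sure part is used in [3], following Abate, Giacobbe and Roy [1, Thms. 2 and 6]. We keep it. Lemma 1 is a form of Ville's maximal inequality [10]. For soundness the gain is thus modest: a direct computation replaces the construction of a stopped supermartingale and the appeal to that inequality.

*Value-preserving actions* are a standard tool in the study of optimal strategies [4,5,7], and the inequalities behind Lemma 2 are well known [7, Lemma 1.2]. Gimbert and Horn [7] obtain optimal strategies for all tail objectives by resetting near-optimal ones and applying Lévy's zero-one law. Bordais, Bouyer and Le Roux [4, Thm. 1] characterize subgame optimal strategies in concurrent games by showing that plays settle in a value class. These results concern more general games and do not treat templates. We need neither argument.

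*Strategy templates*, conflict-freeness and round-robin extraction are due to Anand, Nayak and Schmuck [2, Sec. 4]. Phalakarn, Pruekprasert and Hasuo [9] carried templates over to stochastic games.

## 2 Preliminaries

**Stochastic Games.** A *stochastic game* $\mathcal G$ has a finite state set $S=S_1\uplus S_2$, an initial state $\bar s$, and a finite non-empty set of actions at each state. At $s\in S_i$, Player $i$ picks an action $a$, and the play moves to $t$ with probability $\delta(s,a,t)$. We call $(s,a)$ a *pair*, and $t$ a *successor* of it if $\delta(s,a,t)>0$. A *play* is a sequence $\pi=s_0a_0s_1a_1\ldots$ of such moves, and $\pi_{\le n}$ is its prefix ending in $s_n$.

A *strategy* of Player $i$ maps each finite play ending in $S_i$ to a distribution over the available actions. It is *pure* if it never randomizes and *memoryless* if it depends only on the last state. A play is *compliant* with a strategy if the strategy gives positive probability to every choice its owner makes along the play. We write $\sigma$ and $\tau$ for strategies of Players 1 and 2, and $\Pr_s^{\sigma,\tau}$ for the induced measure on plays from $s$.

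**Notation.** For $\mathbf f\in\mathbb R^S$, a pair $(s,a)$ and a distribution $\mu$ over the actions at $s$, put
$$\mathbf f(s,a)=\sum_t\delta(s,a,t)\,\mathbf f(t),\qquad \mathbf f(s,\mu)=\sum_a\mu(a)\,\mathbf f(s,a).$$

**Objectives.** Every state has a color in $\mathbb N$. The *parity objective* $\Phi$ consists of the plays whose largest infinitely recurring color is even. It is unaffected by adding or deleting a finite prefix. The events $\square I$ and $\lozenge I$ mean "always in $I$" and "eventually in $I$". The *value* of $s$ is
$$\mathbf v(s)=\sup_\sigma\inf_\tau\Pr\nolimits_s^{\sigma,\tau}(\Phi).$$
A strategy $\sigma$ is *globally optimal* if it attains this supremum at every state.

**Strategy Templates.** A *template* $\Lambda=(U,D,\mathcal H)$ consists of two sets $U,D$ of pairs and a family $\mathcal H$ of sets of pairs. Let $\operatorname{src}(H)$ be the set of states occurring in $H$. A play *satisfies* $\Lambda$ if it

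- never uses a pair in $U$,
- uses pairs in $D$ only finitely often, and
- uses each $H\in\mathcal H$ infinitely often if it visits $\operatorname{src}(H)$ infinitely often.

A strategy $\sigma$ *follows* $\Lambda$ if $\Pr_s^{\sigma,\tau}(\Lambda)=1$ for all $s$ and $\tau$. The template is *almost-sure winning from $s$* if every strategy following it wins from $s$ with probability 1 against all $\tau$.

Call a pair *free* if it lies outside $U\cup D$. A template is *conflict-free* if it contains only Player 1 pairs, every Player 1 state has a free pair, and every $H\in\mathcal H$ contains a free pair at each state of $\operatorname{src}(H)$.

The synthesis procedure of [3] takes its template from the algorithm AsParityTemplate of [9]. Its output is almost-sure winning from every state from which Player 1 can win almost surely [9, Thm. 6]. It is also conflict-free. Indeed, it is the restriction, to the original Player 1 states, of a template for an auxiliary non-stochastic game, and that template is conflict-free by [2, Prop. 1]. We use these two facts only to confirm that our statements cover the output of this algorithm.

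## 3 Overview and Problem Statement

**A Motivating Example.** Consider a reduced version of the robot example in [3]. Player 1 owns a state $s$ of color 1. There are two absorbing states, a goal of color 2 and a trap of color 1. At $s$, the action `safe` leads to the goal, `wait` returns to $s$, and `risky` leads to the goal or the trap with equal probability.

A certificate assigns to each state a risk that must not grow in expectation. Give the goal risk 0 and the trap risk 1. If $s$ has risk $1/4$, the constraint at $s$ is $p_{\mathtt{risky}}\le p_{\mathtt{safe}}$. All three actions can be used, but `risky` must be offset by the slack of `safe`. A strategy cannot simply take the actions in turn.

Now give $s$ its optimal risk 0. No action has slack, so nothing can offset `risky`, and it is discarded. Every distribution over the other two actions is allowed. To follow a template that rules out waiting forever, it suffices to alternate between them.

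> **Problem Statement:** Prove soundness and relative completeness of ASCerts from the definitions, without first solving the extraction problem for certificates that have slack.

## 4 Certificates for Stochastic Invariants

**Definition 1 ([3]).** A *certificate* for $I\subseteq S$ and $\lambda\in[0,1]$ is a vector $\mathbf x\in[0,1]^S$ such that $\mathbf x(\bar s)\le1-\lambda$, $\mathbf x=1$ outside $I$, and
$$\mathbf x(s,a)\le\mathbf x(s)\quad\text{for all pairs }(s,a)\text{ with }s\in I\cap S_2.\tag{1}$$
A strategy $\sigma$ *follows* $\mathbf x$ if
$$\mathbf x(s,\sigma(h))\le\mathbf x(s)\quad\text{for all }\sigma\text{-compliant finite plays }h\text{ ending in }s\in I\cap S_1.\tag{2}$$

**Lemma 1.** Let $\Pr=\Pr_s^{\sigma,\tau}$, and let $y\le1$ be a real function on finite plays. Suppose that whenever $\Pr(h)>0$ and $y(h)>0$, the expected value of $y$ one step after $h$ is at least $y(h)$. Then
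$$\Pr\bigl(y(\pi_{\le n})>0\text{ for all }n\bigr)\ge y(s).$$

*Proof.* Let $P_n$ be the set of $n$-step plays from $s$ along which $y$ is positive throughout, and put $m_n=\sum_{h\in P_n}\Pr(h)\,y(h)$. To get $m_{n+1}$ from $m_n$, replace each $h$ by its one-step extensions and then drop those with $y\le0$. Neither operation lowers the sum. Hence $y(s)\le m_0\le m_n\le\Pr(P_n)$. The events $P_n$ decrease to the event in the statement. ∎

**Corollary 1 ([3, Thm. 1]).** If $\sigma$ follows a certificate $\mathbf x$ for $I$, then $\Pr_s^{\sigma,\tau}(\square I)\ge1-\mathbf x(s)$ for all $s$ and $\tau$.

*Proof.* Put $y(h)=1-\mathbf x(t)$, where $t$ is the last state of $h$. If $y(h)>0$ then $t\in I$, so (1) or (2) gives the hypothesis of Lemma 1. A play along which $y$ stays positive stays in $I$. ∎

## 5 Actionable Strategy Certificates

### 5.1 Soundness

Let $\mathbf x$ be a certificate for $I$. The *subgame* $\mathcal G[I,\mathbf x]$ consists of $I$ and a new absorbing Player 1 state $\bot$. At $s\in I$ it keeps the actions that have positive weight in some distribution $\mu$ with $\mathbf x(s,\mu)\le\mathbf x(s)$. Transitions out of $I$ are redirected to $\bot$. We give $\bot$ color 0, so the parity objective of the subgame is $\Phi\lor\lozenge\bot$.

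**Definition 2 ([3]).** An *ASCert* for $\lambda$ is a triple $T=(I,\mathbf x,\Lambda)$, where $\mathbf x$ is a certificate for $I$ and $\lambda$, and $\Lambda$ is a template that is almost-sure winning from every state of $\mathcal G[I,\mathbf x]$. A strategy *follows* $T$ if it follows both $\mathbf x$ and $\Lambda$.

Since $\Lambda$ is also evaluated on plays of $\mathcal G$, its pairs are understood to lie at states of $I$ (see Remark 2).

**Theorem 1 (Soundness).** If $\sigma$ follows an ASCert $(I,\mathbf x,\Lambda)$ for $\lambda$, then $\inf_\tau\Pr_s^{\sigma,\tau}(\Phi)\ge1-\mathbf x(s)$ for every state $s$. In particular, $\inf_\tau\Pr_{\bar s}^{\sigma,\tau}(\Phi)\ge\lambda$.

*Proof.* By (1) and (2), the subgame keeps all actions of Player 2 in $I$ and all actions that $\sigma$ uses there on compliant plays. So $\sigma$ can be played in the subgame, against the same opponents. The resulting plays are distributed like those of $\mathcal G$, cut off at the first exit from $I$ and continued in $\bot$.

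Cutting off a play preserves $\Lambda$, because it adds no pair of $U$ and leaves only finitely many visits to $I$. Thus $\sigma$ follows $\Lambda$ in the subgame and wins there almost surely. In $\mathcal G$ this says that $\Pr_s^{\sigma,\tau}(\square I\land\neg\Phi)=0$. By Corollary 1,
$$\Pr\nolimits_s^{\sigma,\tau}(\Phi)\ \ge\ \Pr\nolimits_s^{\sigma,\tau}(\square I)\ \ge\ 1-\mathbf x(s).\qquad∎$$

### 5.2 Globally Optimal ASCerts

Put
$$I^*=\{s\mid\mathbf v(s)>0\},\qquad\mathbf x^*=\mathbf 1-\mathbf v,\qquad\mathcal G^*=\mathcal G[I^*,\mathbf x^*].$$

**Lemma 2 (No Slack).**

1. Fix $\sigma$ and $\varepsilon>0$. Once a pair $(s,a)$ has been taken, Player 2 can continue so that $\Phi$ has conditional probability at most $\mathbf v(s,a)+\varepsilon$. In particular, $\inf_\tau\Pr_s^{\sigma,\tau}(\Phi)\le\mathbf v(s,\sigma(s))$ for $s\in S_1$.
2. At $s\in I^*\cap S_1$, the actions of $\mathcal G^*$ are exactly those with $\mathbf v(s,a)=\mathbf v(s)$. Every strategy that uses only these actions in $I^*\cap S_1$ follows $\mathbf x^*$.

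*Proof.* (1) When a successor $t$ has been drawn, what remains of $\sigma$ is a strategy from $t$. By the definition of $\mathbf v(t)$, some reply holds it to $\mathbf v(t)+\varepsilon$. Since $\Phi$ ignores prefixes, averaging over $t$ gives the first claim. Averaging over the first action and letting $\varepsilon\to0$ gives the second.

(2) At $s\in S_1$, Player 1 can take any action $a$ and then play $\varepsilon$-optimally from the successor. Hence $\mathbf v(s,a)\le\mathbf v(s)$ for all $a$. The constraint $\mathbf x^*(s,\mu)\le\mathbf x^*(s)$ asks that the $\mu$-average of these numbers be at least $\mathbf v(s)$. This holds exactly when all those of positive weight equal $\mathbf v(s)$. ∎

**Theorem 2 (Relative Completeness).** Let $T^*=(I^*,\mathbf x^*,\Lambda)$ be an ASCert.

- **(a)** Every strategy that follows $T^*$ is globally optimal.
- **(b)** Every memoryless globally optimal strategy follows $\mathbf x^*$.
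- **(c)** If $\Lambda$ is conflict-free, in particular if it is computed by AsParityTemplate as in [3], then some globally optimal strategy follows $T^*$. It can be chosen pure and with finite memory.

*Proof.* (a) This is Theorem 1, since $\mathbf 1-\mathbf x^*=\mathbf v$.

(b) For such a strategy $\sigma$, Lemma 2(1) gives $\mathbf v(s)\le\mathbf v(s,\sigma(s))$ at every $s\in S_1$. As $\sigma$ is memoryless, this is (2) for $\mathbf x^*$.

(c) On successive visits to $s\in I^*\cap S_1$, let $\sigma$ cycle through the free pairs of $\mathcal G^*$ at $s$. Outside $I^*$, fix any actions. By Lemma 2(2), $\sigma$ follows $\mathbf x^*$.

A compliant play never uses $U\cup D$. If it visits $\operatorname{src}(H)$ infinitely often, then it visits some $s\in\operatorname{src}(H)$ infinitely often. It then takes every free pair at $s$ infinitely often, and one of these lies in $H$. So every compliant play satisfies $\Lambda$. Hence $\sigma$ follows $T^*$, and it is globally optimal by (a). ∎

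*Remark 1 (The template in (c)).* The statement of [3, Thm. 3] puts no explicit condition on $\Lambda$. Its proof, however, invokes [3, Lemma 3], where $\Lambda$ is the output of AsParityTemplate and its conflict-freeness is used. Some condition is necessary. Take a single Player 1 state of color 0 with a single action, and put that pair in $U$. No strategy follows this template, so it is vacuously winning and gives an ASCert $T^*$ without a follower.

*Remark 2 (The sink).* If a conflict-free winning template of the subgame mentions pairs at $\bot$, we erase them. The result is still conflict-free. It is also still winning: any follower of it follows the original template once it is made to cycle through the free pairs at $\bot$, and this change does not affect $\Phi\lor\lozenge\bot$.

### 5.3 Existence of Optimal ASCerts

Theorem 2, like its counterpart in [3], assumes that $T^*$ is an ASCert. In [3], such an ASCert is constructed from a given memoryless optimal strategy. The next result needs no such input.

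**Proposition 1.** In every finite stochastic parity game, $\mathbf x^*$ is a certificate for $I^*$ and $\lambda=\mathbf v(\bar s)$. Moreover, Player 1 has a pure memoryless strategy that wins almost surely from every state of $\mathcal G^*$.

The idea is that a region won by Player 2 in $\mathcal G^*$ would let her push Player 1 below the largest value in that region (Appendix A.1).

Consequently, AsParityTemplate applied to $\mathcal G^*$ always yields an ASCert to which all of Theorem 2 applies. One can also do without the algorithm. Let $U$ consist of the pairs of $\mathcal G^*$ at $I^*\cap S_1$ that the strategy of Proposition 1 does not choose. Then $(U,\emptyset,\emptyset)$ is conflict-free and almost-sure winning from every state. By Theorem 2(a), that strategy is globally optimal, with any fixed actions outside $I^*$. The known existence of pure memoryless optimal strategies for Player 1 [5,12] is thus a consequence of the argument.

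### 5.4 Strategy Extraction

The extraction theorem of [3] is no longer needed for relative completeness, but it is useful at runtime. Fix $\sigma$, a play $\pi$ and a set $A$ of Player 1 pairs. Let $p_n(A)$ be the probability that $\sigma$ picks a pair of $A$ after $\pi_{\le n}$, taken to be 0 at Player 2 states.

**Proposition 2 ([3, Thm. 4]).** Let $T=(I,\mathbf x,(U,D,\mathcal H))$ be an ASCert for $\lambda$ whose template contains only Player 1 pairs. Suppose that $\sigma$ follows $\mathbf x$ and that, along every $\sigma$-compliant play,

- $p_n(U)=0$ for all $n$,
- $\sum_np_n(D)<\infty$, and
- $\sum_np_n(H)=\infty$ for each $H\in\mathcal H$ such that $\operatorname{src}(H)$ is visited infinitely often.

Then $\sigma$ follows $T$, and $\inf_\tau\Pr_{\bar s}^{\sigma,\tau}(\Phi)\ge\lambda$.

This is a second application of Lemma 1 (Appendix A.2). It shows, for instance, that the round robin in Theorem 2(c) may be replaced by the memoryless strategy that picks a free pair uniformly at random.

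## 6 Conclusion

Soundness of ASCerts comes down to a monotone sum over finite plays. Relative completeness, for conflict-free templates, then follows because the optimal certificate only removes actions. Round-robin extraction therefore works just as it does in non-stochastic games. For non-optimal certificates, slack can make randomization necessary. The existence of followers in that case [3, Lemma 3] is not part of either theorem, and we have not treated it.

## A Proofs for Section 5

### A.1 Existence of Optimal ASCerts

We use Zielonka's attractor induction [11], phrased with dominions [8], and then a value-class argument in the spirit of [5,7].

Call a play *fair* if, for each pair it uses infinitely often, it visits every successor of that pair infinitely often. Under any strategies, almost every play is fair. Indeed, let $t$ be a successor of $(s,a)$. The probability that $(s,a)$ is used at least $k$ times after step $n$, and never followed by $t$, is at most $(1-\delta(s,a,t))^k$. Let $k\to\infty$ and take the countable union over $n,s,a,t$.

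Player 2 wins the plays that violate the parity objective. A set $Z$ is a *dominion* of Player $i$ if that player has a pure memoryless strategy under which every compliant play from $Z$ stays in $Z$ and, if fair, is won by Player $i$.

**Lemma 3.** Let $\{i,j\}=\{1,2\}$. In every finite stochastic parity game, $S$ is a dominion of Player $i$, or Player $j$ has a non-empty dominion.

*Proof.* We use induction on $|S|$, the empty game being trivial. We first prove the assertion for $i$ under an extra assumption:

> (∗) Player $i$ can fix actions on some non-empty set $X$ so as to win every fair play that respects them and visits $X$ infinitely often.

Enlarge $X$ one state at a time, as long as possible. Add a state of Player $i$ if some action there has a successor in the current set, and fix that action. Add a state of Player $j$ if every action there has such a successor. Call the result $A$. By induction on the order of addition, a fair play that respects the fixed actions and visits $A$ infinitely often also visits $X$ infinitely often. Player $i$ therefore wins it.

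On $S\setminus A$, keep the actions that have no successor in $A$. This keeps every action of Player $i$ and at least one action at each state of Player $j$, so it defines a smaller game $\mathcal G'$. A non-empty dominion of Player $j$ in $\mathcal G'$ is also one in $\mathcal G$, because Player $i$ has lost no action.

If there is no such dominion, then by induction $S\setminus A$ is a dominion of Player $i$ in $\mathcal G'$. Combine its strategy with the actions fixed on $A$, and consider a fair compliant play. If it visits $A$ infinitely often, Player $i$ wins it. Otherwise, by fairness, the pairs it uses infinitely often have no successor in $A$. It then has a suffix that is a fair compliant play of $\mathcal G'$, and Player $i$ wins again. So $S$ is a dominion of Player $i$.

It remains to remove the assumption. Let Player $k$ be the one favored by the parity of the largest color. Then (∗) holds for $k$, with $X$ the states of that color, so the lemma holds for $i=k$. If $S$ is a dominion of Player $k$, the lemma holds for the other player too. If not, the other player has a non-empty dominion, and (∗) holds for that player with this dominion as $X$. ∎

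*Proof of Proposition 1.* At $s\in S_2$, Player 2 may begin with any action $a$, so Lemma 2(1) gives $\mathbf v(s)\le\mathbf v(s,a)$. This is (1) for $\mathbf x^*$, and the other certificate conditions hold by definition. At $s\in S_1$, Lemma 2(1) gives $\mathbf v(s)\le\max_a\mathbf v(s,a)$. The reverse inequality was shown in the proof of Lemma 2(2), so some action preserves the value. Thus every state of $\mathcal G^*$ has an action, and
$$\mathbf v(s,a)\ge\mathbf v(s)\quad\text{for every pair }(s,a)\text{ of }\mathcal G^*\text{ with }s\in I^*.\tag{3}$$

By Lemma 3, it suffices to rule out a non-empty dominion $Z$ of Player 2 in $\mathcal G^*$. Suppose there is one, with strategy $\tau$. Plays from $\bot$ are fair and won by Player 1, so $Z\subseteq I^*$. Let $m>0$ be the largest value in $Z$, and put $M=\{s\in Z\mid\mathbf v(s)=m\}$.

Consider a pair of $\mathcal G^*$ at a state of $M$ that belongs to Player 1 or is chosen by $\tau$. Its successors lie in $Z$. So none is $\bot$, and all have value at most $m$. By (3) their average value is at least $m$, so they all lie in $M$. Hence $\tau$ keeps plays of $\mathcal G^*$ inside $M$.

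Let $m'<m$ be the maximum of 0 and the numbers $\mathbf v(s,a)<m$ with $s\in M\cap S_1$. Start $\mathcal G$ at a state of $M$, and fix any $\sigma$ and $\varepsilon>0$. Let Player 2 use $\tau$ until Player 1 first takes an action missing from $\mathcal G^*$, and then continue as in Lemma 2(1). If this never happens, the play is a $\tau$-compliant play of $\mathcal G^*$ from $Z$, and it violates $\Phi$ if it is fair. If it does happen, it happens in $M$, and $\Phi$ has conditional probability at most $m'+\varepsilon$.

So $\sigma$ wins with probability at most $m'+\varepsilon$. As $\sigma$ and $\varepsilon$ were arbitrary, $m\le m'$, a contradiction. ∎

### A.2 Strategy Extraction

The argument is the exponential proof of Lévy's conditional Borel–Cantelli lemma (cf. [6]).

*Proof of Proposition 2.* Fix $s$, $\tau$, a set $A$ of Player 1 pairs, and $\theta>0$. Let $N_n$ count the uses of $A$ in the first $n$ steps, let $Q_n=\sum_{k<n}p_k(A)$, and put
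$$f(\pi_{\le n})=\theta^{N_n}e^{(1-\theta)Q_n}.$$
With $p=p_n(A)$, the next step multiplies $f$ in expectation by $(1+(\theta-1)p)\,e^{(1-\theta)p}\le1$. For $c>1$, Lemma 1 applied to $y=1-f/c$ shows that $f$ stays below $c$ with probability at least $1-1/c$. Hence $f$ is bounded along almost every play.

Take $A=D$ and $\theta=2$. Since $Q_n$ is bounded, so is $N_n$, almost surely. Next take $A=H$ and $\theta=1/2$. If $\operatorname{src}(H)$ is visited infinitely often, then $Q_n\to\infty$, which almost surely forces $N_n\to\infty$. Finally, compliant plays never use $U$. So $\sigma$ follows the template, and Theorem 1 gives the bound. ∎
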